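\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{url}
\usepackage{times}

\newcommand{\G}{\mathcal{G}}
\newcommand{\muL}{\mu\mathcal{L}}
\newcommand{\muLP}{\mu\mathcal{L}_P}
\newcommand{\val}{\mathit{val}}
\newcommand{\live}{\mathit{live}}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\step}[1]{\xrightarrow{\,#1\,}}

\title{Verification of State-Bounded GSM Models:\\ A Direct Proof of Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verification of State-Bounded GSM Models}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Guard-Stage-Milestone (GSM) notation describes business processes that store data from an infinite domain. Solomakhin, Montali, Tessaris and De Masellis proved that verification of the first-order temporal logic $\muLP$ over state-bounded GSM models is decidable, and reduces to finite-state model checking of propositional $\mu$-calculus. We give a short, self-contained proof in the same setting, where conditions are first-order and values are compared by equality. We run the unmodified model on a finite pool of values, and enlarge the pool until every reachable state leaves enough of them unused. A single induction, which swaps the values of a witness with unused ones, shows that this finite system gives the right answer. The proof needs no intermediate formalism, bisimulation or quotient. It does not require the state bound to be known, and it also covers unrestricted quantification across states.
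\end{abstract}
\centerline{\small \textbf{Keywords:} artifact-centric systems, guard-stage-milestone, first-order $\mu$-calculus}

\section{Introduction}

An artifact-centric process model describes business entities together with the rules that govern their evolution. Guard-Stage-Milestone (GSM) \cite{DHV13} is a declarative notation for such models. Since incoming events may carry arbitrary values, a GSM model typically has infinitely many states. Its requirements also tend to follow particular values over time, which calls for a first-order temporal logic.

Solomakhin et al.\ \cite{SMTD13} showed that even reachability is undecidable for GSM. Their main theorem restores decidability, for the logic $\muLP$, when the model is \emph{state-bounded}, that is, when its reachable states have bounded size. They translate GSM into Data-Centric Dynamic Systems (DCDSs), prove the translation correct in a separate report \cite{SMT12}, show that it preserves boundedness, and apply the decidability theorem for DCDSs \cite{BCDDM13}. That theorem in turn needs a data-aware bisimulation, an invariance theorem for it, and the construction of a finite bisimilar system. Later work gave more general routes, through bisimulations of generic transition systems \cite{CDMP18} or through computation with orbit-finite sets \cite{KL19}.

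In this work we prove the theorem directly. Run the model with a finite pool $D$ of values, and consider a step of the infinite system from a state reached in this way. If the event uses values outside $D$, swap them with values of $D$ that neither the state nor the variables of the property are using. Neither the model nor the property can detect the swap, and the step now belongs to the finite system. All this requires is that $D$ has enough unused values, which \emph{can be checked on the finite system itself}. State-boundedness serves only to guarantee that some pool passes the check. Apart from basic facts about least fixpoints, the only result we import is that propositional $\mu$-calculus can be model checked on finite systems \cite{Eme96}.

Section~\ref{sec:gsm} fixes the models and the logic. Section~\ref{sec:pool} proves that a pool with enough unused values is faithful, and Section~\ref{sec:bounded} derives the theorem. Section~\ref{sec:discussion} compares the proof with earlier ones and credits its ingredients.

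\section{GSM models and their properties}
\label{sec:gsm}

We use the GSM models of \cite{SMTD13}, in relational form. Values come from a countably infinite set $\Delta$. A \emph{snapshot} of a model $\G$ is a finite database over a fixed finite schema. It has a tuple for each artifact instance, holding its identifier, its data attributes and the status of its stages and milestones, and a tuple for each nested record. The initial snapshot is $s_0$.

Conditions on data are \emph{queries}: first-order formulae with equality and constants, whose quantifiers range over the active domain. This is also the setting of \cite{SMTD13}, where conditions become DCDS queries.\footnote{Arithmetic on values cannot be allowed in either proof: two integer attributes would give a state-bounded model of a two-counter machine.} We fix a finite set $C\subseteq\Delta$ containing all values mentioned in $\G$, in $s_0$ and in the property to be verified. We write $\val(s)$ for the union of $C$ and the set of values occurring in a snapshot $s$.

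A \emph{renaming} is a permutation $\pi$ of $\Delta$ that fixes every element of $C$. It acts on snapshots, events and valuations value by value. Since it is an isomorphism from $s$ to $\pi s$, a query holds of $\bar d$ in $s$ if and only if it holds of $\pi\bar d$ in $\pi s$.

\subsection{Operational semantics}

An incoming \emph{event} $e$ is a one-way message or a service call return. It has one of finitely many types and carries a tuple of values whose length is fixed by the type. In this tuple we include the payload, the identifier of the addressed instance and, for a creation task, the new identifier. Let $p\geq1$ bound the length of these tuples.

An event $e$ is processed in a snapshot $s$ by a \emph{B-step} \cite{DHV13,SMTD13}, as follows.
\begin{enumerate}
\item A query on $s$ and $e$ tests whether $e$ is acceptable. It checks, for instance, that the task being answered is pending, or that a new identifier is not in use.
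\item The event is incorporated. Attributes are overwritten and tuples are added or removed, as specified by queries on $s$ and $e$. This gives the first \emph{pre-snapshot}.
\item Prerequisite-Antecedent-Consequent rules fire on artifact instances, respecting a precedence among rules fixed by $\G$, until none applies. Prerequisites and antecedents are queries on $s$, $e$ and the current pre-snapshot. A firing toggles a status attribute and may send events to the environment. No status attribute is toggled twice.
\end{enumerate}
We write $s\step{e}t$ if $t$ is the last pre-snapshot of such an execution. The following lemma is all that we need to know about GSM.

\begin{lemma}
\label{lem:step}
(i) Given $s$ and $e$, the set of all $t$ with $s\step{e}t$ is finite and computable, and every value of such a $t$ is in $\val(s)$ or in $e$.
(ii) If $s\step{e}t$ and $\pi$ is a renaming, then $\pi s\step{\pi e}\pi t$.
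\end{lemma}
\begin{proof}
(i) Queries can be evaluated effectively. There are finitely many choices at each firing, and the number of firings is at most the number of status attributes in the first pre-snapshot. So all executions can be listed. Every value they write is a constant or is copied from $s$ or $e$.

(ii) Apply $\pi$ to $s$, to $e$ and to every pre-snapshot of the execution. All tests and updates are given by queries and constants, and the precedence does not refer to values. Hence $\pi e$ is acceptable in $\pi s$, the updates produce the renamed pre-snapshots, and a rule applies to a renamed instance exactly when it applied to the original one. The result is therefore a complete execution ending in $\pi t$. \qed
\end{proof}

A \emph{pool} is a set $D$ with $C\subseteq D\subseteq\Delta$. The transition system $\Upsilon_D$ consists of the snapshots and B-steps reachable from $s_0$ using only events with values in $D$. Thus $\Upsilon_\Delta$ is the B-step transition system of $\G$, called $\Upsilon_\G$ in \cite{SMTD13}, and every $\Upsilon_D$ is a subsystem of it. The model is \emph{state-bounded} if there is a bound on the number of tuples in the states of $\Upsilon_\Delta$.

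By Lemma~\ref{lem:step}(i), every state $s$ of $\Upsilon_D$ has $\val(s)\subseteq D$, and $\Upsilon_D$ is finite and computable when $D$ is finite. By Lemma~\ref{lem:step}(ii), applied to $\pi$ and $\pi^{-1}$, and because $\pi s_0=s_0$, every renaming $\pi$ is an automorphism of $\Upsilon_\Delta$.

\subsection{Verification logic}

The first-order $\mu$-calculus $\muL$ \cite{BCDDM13} has the formulae
\[
\Psi ::= Q \mid \neg\Psi \mid \Psi\vee\Psi \mid \exists x.\Psi \mid \Diamond\Psi \mid Z \mid \mu Z.\Psi ,
\]
where $Q$ is a possibly open query, and $Z$ occurs under an even number of negations in the body of $\mu Z$. The operators $\wedge,\forall,\Box,\nu$ are defined by duality. Let $v$ map individual variables into $D$, and let $V$ map predicate variables to sets of states of $\Upsilon_D$. The set $\ext{\Psi}^D_{v,V}$ of states of $\Upsilon_D$ satisfying $\Psi$ is defined by reading $\neg$ and $\vee$ as complement and union, and by
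\begin{align*}
\ext{Q}^D_{v,V} &= \{s \mid Q \text{ holds in } s \text{ under } v\}, \qquad \ext{Z}^D_{v,V}=V(Z),\\
\ext{\exists x.\Psi}^D_{v,V} &= \textstyle\bigcup_{d\in D}\ext{\Psi}^D_{v[x/d],V},\\
\ext{\Diamond\Psi}^D_{v,V} &= \{s \mid \text{some successor of $s$ in $\Upsilon_D$ is in } \ext{\Psi}^D_{v,V}\},\\
\ext{\mu Z.\Psi}^D_{v,V} &= \text{the least fixpoint of } A\mapsto\ext{\Psi}^D_{v,V[Z/A]}.
\end{align*}
A \emph{property} is a closed formula $\Phi$. We write $\Upsilon_D\models\Phi$ if $s_0$ satisfies it in $\Upsilon_D$. \emph{Verification} asks whether $\Upsilon_\Delta\models\Phi$.

Let $\live(\bar x)$ be the query saying that the values of $\bar x$ occur in the current snapshot. The fragment $\muLP$ allows quantifiers and modalities only in the forms $\exists x.(\live(x)\wedge\Psi)$, $\Diamond(\live(\bar x)\wedge\Psi)$ and $\Box(\live(\bar x)\wedge\Psi)$. Here $\bar x$ lists the free variables of $\Psi$, where a predicate variable contributes, recursively, those of the fixpoint formula that binds it. The proof of the theorem makes no use of these guards.

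\section{Restriction to a finite pool}
\label{sec:pool}

Fix a $\muL$ property $\Phi$, written so that no variable is quantified twice. Let $X$ be the set of individual variables quantified outside its queries, and let $k=|X|$.

\begin{definition}
A pool $D$ is \emph{ample} if $|D\setminus\val(s)|\geq k+p$ for every state $s$ of $\Upsilon_D$.
\end{definition}

We show that an ample pool gives the right answer for $\Phi$. First we remove fixpoints from the argument by the standard unfolding (cf.\ \cite{KV92}). Call a formula \emph{plain} if it is built from queries by $\neg$, $\exists$, $\Diamond$ and possibly infinite disjunctions, and all its variables, except those bound inside queries, belong to $X$. Plain formulae occur only in the proof; the algorithm never builds them.

\begin{lemma}
\label{lem:unfold}
There is a plain formula $\Phi^*$ that is equivalent to $\Phi$ on every $\Upsilon_D$.
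\end{lemma}
\begin{proof}
Working from the inside out, replace each $\mu Z.\Psi$ by $\bigvee_{\alpha<\omega_1}\Psi_\alpha$, where
\[
\Psi_\alpha=\Psi\bigl[Z\,/\,\textstyle\bigvee_{\beta<\alpha}\Psi_\beta\bigr].
\]
This introduces no new free or quantified variable. No variable is captured, because a variable free in $\Psi$ has its only quantifier outside $\Psi$. Hence, for any $D,v,V$, the formula $\Psi_\alpha$ defines the $\alpha$-th approximant of the least fixpoint. Since $\Upsilon_D$ is countable, the approximants reach the fixpoint before $\omega_1$. \qed
\end{proof}

\begin{lemma}
\label{lem:swap}
If $D$ is ample, then $\Upsilon_D\models\Phi$ if and only if $\Upsilon_\Delta\models\Phi$.
\end{lemma}
\begin{proof}
For plain $\Psi$, write $s,v\models_D\Psi$ if $s$ satisfies $\Psi$ under $v$ in $\Upsilon_D$. A renaming $\pi$ is an automorphism of $\Upsilon_\Delta$ that preserves queries, so for all states $t$, valuations $w$ and plain formulae $\Theta$,
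\begin{equation}
\label{eq:sym}
t,w\models_\Delta\Theta \quad\Longleftrightarrow\quad \pi t,\pi w\models_\Delta\Theta .
\end{equation}
By Lemma~\ref{lem:unfold}, it suffices to prove that, for all plain $\Psi$, all states $s$ of $\Upsilon_D$ and all $v\colon X\to D$,
\[
s,v\models_D\Psi \quad\Longleftrightarrow\quad s,v\models_\Delta\Psi .
\]
We use induction on $\Psi$. Queries, negations and disjunctions are immediate. So is ($\Rightarrow$) for $\exists$ and $\Diamond$, since every value or transition of $\Upsilon_D$ is also one of $\Upsilon_\Delta$.

For ($\Leftarrow$), let $F=\val(s)\cup v(X)$. Then $F\subseteq D$, and $|D\setminus F|\geq p$ because $D$ is ample. Given a set $W$ of at most $p$ values, let $\pi$ swap the elements of $W\setminus D$ with distinct elements of $D\setminus(F\cup W)$, and fix everything else. There are enough of these, as
\[
|D\setminus(F\cup W)|\;\geq\; p-|W\cap D|\;\geq\;|W\setminus D| .
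\]
This $\pi$ fixes $F$ pointwise, so it is a renaming with $\pi s=s$ and $\pi v=v$. Moreover $\pi W\subseteq D$.
\begin{itemize}
\item Let $\Psi=\exists x.\Theta$, with $s,v[x/d]\models_\Delta\Theta$. Take $W=\{d\}$. Then $\pi d\in D$, and $s,v[x/\pi d]\models_\Delta\Theta$ by \eqref{eq:sym}.
\item Let $\Psi=\Diamond\Theta$, with $s\step{e}t$ and $t,v\models_\Delta\Theta$. Take for $W$ the values of $e$. Then $s\step{\pi e}\pi t$ is a transition of $\Upsilon_D$ by Lemma~\ref{lem:step}(ii), and $\pi t,v\models_\Delta\Theta$ by \eqref{eq:sym}.
\end{itemize}
In both cases the induction hypothesis for $\Theta$ gives $s,v\models_D\Psi$. \qed
\end{proof}

\section{State-bounded GSM models}
\label{sec:bounded}

We can now prove Theorem~5 of \cite{SMTD13}. The input consists of the model, with its initial snapshot, and the property. No state bound is supplied.

\begin{theorem}
\label{thm:main}
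For state-bounded GSM models, as defined in Section~\ref{sec:gsm}, verification of $\muL$ properties reduces effectively to model checking of propositional $\mu$-calculus on a finite transition system, and is therefore decidable. In particular, this holds for $\muLP$ properties.
\end{theorem}
\begin{proof}
Start with $D=C$. Build $\Upsilon_D$ and test whether $D$ is ample; if it is not, add a new value to $D$ and repeat. As $\G$ is state-bounded, there is a $b$ with $|\val(s)|\leq b$ for all states of $\Upsilon_\Delta$, hence for all states of every $\Upsilon_D$. So the search stops, at the latest when $|D|=b+k+p$.

By Lemma~\ref{lem:swap}, it remains to check $\Phi$ on the finite system $\Upsilon_D$. Replace each $\exists x.\Psi$ outside the queries by $\bigvee_{d\in D}\Psi[x/d]$, which is exactly its meaning in $\Upsilon_D$. All queries are now closed. Regard each as a proposition, and label with it the states in which it holds. The result is a propositional $\mu$-calculus formula that holds in the initial state of a finite labeled system if and only if $\Upsilon_\Delta\models\Phi$. \qed
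\end{proof}

\begin{example}
Consider a single order that holds at most ten items, each made of an identifier, a code and a quantity, and stores no other values outside $C$. Suppose that the longest event carries the identifier of the order and one item, so that $p=4$. The property
\[
\nu Y.\Bigl(\Box Y\wedge\forall x.\bigl(\live(x)\wedge\mathit{Item}(x)\to\mu Z.(\mathit{Paid}\vee\Diamond(\live(x)\wedge Z))\bigr)\Bigr)
\]
says that any item can always be kept until the order is paid. It has $k=1$, so a pool with $30+1+4=35$ values outside $C$ decides it.
\end{example}

The rest of this section records by-products that the theorem does not depend on.

\subsubsection{Size of the Reduction.}
Suppose that the schema has $r$ relations of arity at most $a$, and that states have at most $m$ tuples. The pool found has size $N\leq|C|+am+k+p$, and $\Upsilon_D$ has at most $(rN^a+1)^m$ states. The propositional formula has $O(|\Phi|N^k)$ symbols and the same nesting depth of fixpoints as $\Phi$. Both sizes are singly exponential in $m$ and the size of the input.

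\subsubsection{Arbitrary GSM Models.}
Lemma~\ref{lem:swap} does not assume boundedness, so the procedure can be started on any model and never gives a wrong answer.

\begin{corollary}
\label{cor:halt}
The search for an ample pool stops if and only if $\G$ is state-bounded. In that case the largest number $m$ of tuples in a state of the final $\Upsilon_D$ is the least state bound of $\G$.
\end{corollary}
\begin{proof}
We have seen that the search stops on state-bounded models. Conversely, let $D$ be finite and ample, and let the closed query $Q$ say that there are more than $m$ tuples. The property $\mu Z.(Q\vee\Diamond Z)$ has no quantifier outside $Q$, so $D$ is ample for it too. It fails in $\Upsilon_D$, hence in $\Upsilon_\Delta$. Thus $m$ is a state bound, and it is attained. \qed
\end{proof}

\subsubsection{One Pool for All of $\muLP$.}
The finite system obtained through DCDSs does not depend on the $\muLP$ property. The same can be arranged here. Let $b$ bound $|\val(s)|$ over $\Upsilon_\Delta$; Corollary~\ref{cor:halt} lets us compute such a $b$.

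\begin{corollary}
Let $\G$ be state-bounded and let $D$ be a pool with $|D|\geq 2b+p$. Then $\Upsilon_D$ and $\Upsilon_\Delta$ satisfy the same $\muLP$ properties with constants in $C$.
\end{corollary}
\begin{proof}
Repeat the induction of Lemma~\ref{lem:swap} on the subformulae of $\Phi^*$. A witness for $\exists$ is live, so it is already in $D$. In a subformula $\Diamond\Theta$, the formula $\Theta$ is $\live(\bar x)\wedge\Theta'$ or its negation. By the definition of $\muLP$, the list $\bar x$ contains all free variables of $\Theta'$, even after unfolding. If $v$ takes at most $b$ values on $\bar x$, use $F=\val(s)\cup v(\bar x)$; then $\pi v$ and $v$ agree on the free variables of $\Theta$. Otherwise $\live(\bar x)$ is false in every state, so $\Theta$ has the same truth value everywhere, and we use $F=\val(s)$. In both cases $|D\setminus F|\geq p$, and $t,v\models_\Delta\Theta$ implies $\pi t,v\models_\Delta\Theta$, as required. \qed
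\end{proof}

\section{Discussion and related work}
\label{sec:discussion}

We have derived the main theorem of \cite{SMTD13} from two facts: B-steps are computable from the values at hand, and they commute with renamings. Because a B-step is treated as a whole, its micro-steps need not be simulated by another system. The auxiliary relations of the DCDS translation, its correctness proof and the transfer of boundedness all disappear.

The closest work is that of Calvanese, De Giacomo, Montali and Patrizi \cite{CDMP18}. They obtain finite abstractions that are faithful for all of $\muL$ over state-bounded generic transition systems, so the extension from $\muLP$ to $\muL$ is due to them. They associate bisimulations with $\muL$ and its fragments, show that these coincide on generic systems, and construct a finite abstraction. Earlier, Belardinelli, Lomuscio and Patrizi \cite{BLP12,BLP14} verified bounded artifact systems, including GSM programs, against first-order CTL with knowledge. The idea of running such a system over a large finite domain is theirs, and they too justify it by bisimulation. De Giacomo, Lesp\'erance and Patrizi \cite{DLP16} build a bisimilar abstraction for $\muLP$ by merging isomorphic states. They also check boundedness through verification, as we do in Corollary~\ref{cor:halt}.

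These proofs relate different states of two systems through partial bijections between values, which must be maintained along transitions and under quantifiers. Lemma~\ref{lem:swap} instead compares \emph{the same state under the same valuation} in a system and in a subsystem. Each swap is used for one witness and then discarded. There is thus no relation between systems to define and establish, and one induction does the work of both the invariance theorem and the abstraction theorem. Moreover, we swap the values of the event rather than those of the successor state. The hypothesis of the lemma therefore mentions only the finite system, and it doubles as the stopping test when the bound is unknown.

A second line of work uses sets with atoms. Klin and {\L}e{\l}yk \cite{KL19} decide a $\mu$-calculus with atoms by computing fixpoints on orbit-finite sets, and Bandukara and Tzevelekos \cite{BT26} decide a related logic by taking the orbits of a parity game. To derive Theorem~\ref{thm:main} along these lines, one would first compute an orbit-finite presentation of $\Upsilon_\Delta$, and then rely on algorithms for such presentations or on game semantics. Our procedure only explores an ordinary finite graph and counts values. It never tests two states for isomorphism, although its graph may be larger than a quotient would be.

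The individual tools are classical. Lemma~\ref{lem:swap} follows the pattern of the Tarski--Vaught test for elementary substructures \cite{TV57}, with witnesses supplied by automorphisms. Lemma~\ref{lem:unfold} is the usual embedding of fixpoint logic into infinitary logic with finitely many variables \cite{KV92}. The final expansion of quantifiers is as in \cite{BCDDM13}. Replacing an infinite data type by a finite one goes back to Wolper's data independence \cite{Wol86}, and enlarging it until it saturates to Ip and Dill \cite{ID96}. Our contribution is to show that these tools, joined by the ampleness test, suffice for the whole theorem.

\end{document}
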